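# The Run Length as a Prior: IWLS Samplers for Zero-Inflated and Overdispersed Count Data with Flat Priors on Linear Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian zero-inflated Poisson, negative binomial and zero-inflated negative binomial regression is routinely fitted with iteratively weighted least squares (IWLS) proposals. A flat prior on the intercept of the zero-inflation or dispersion predictor makes the posterior improper, and we ask what the sampler then estimates. We show that averages over $T$ iterations agree asymptotically with expectations under a proper posterior, in which the flat prior is cut off at $\log T$ times an explicit union of polytopes. The result assumes exact Fisher weights, an initial distribution with a density, one joint update of the flat coefficients in each of these predictors, and proper Gaussian priors with bounded variances for their other terms. The mean predictor may have priors of the latter type or, in the first two models and under rank conditions, the usual structured additive priors. Under these assumptions, independent chains agree on a distribution that depends on their length, and the Gelman–Rubin statistic converges to one although no posterior distribution exists. Special cases show that the limit can contain correlations and significant effects that are determined by the design alone.

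*Key words: convergence diagnostics; improper posterior; iteratively weighted least squares; Markov chain Monte Carlo; zero inflation.*

## 1 Introduction

Bayesian regression models for counts are commonly estimated by Markov chain Monte Carlo with the IWLS proposals of Gamerman [1997]. Klein et al. [2013] developed this approach for the zero-inflated Poisson (ZIP), negative binomial (NB) and zero-inflated negative binomial (ZINB) distributions, with flat priors on linear effects. Three features of their setting belong together:

- The likelihood has a positive limit as the probability $\pi$ of excess zeros tends to zero or the scale parameter $\delta$ tends to infinity. A flat prior on the intercept of $\operatorname{logit}\pi$ or $\log\delta$ therefore gives an improper posterior for every data set. Their Theorem 3.1 on propriety does not apply, since it requires likelihood contributions that are integrable in all predictors.
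- The working weights vanish exponentially in the same limits, so that the proposals become exponentially diffuse.
- The sampler nevertheless performs well in most of their analyses. Where the evidence for zero inflation is weak, they bound the predictor or lengthen the run, in one application from 12,000 to 202,000 iterations.

The impropriety is elementary. Our question is what the output estimates, and whether a longer run estimates the same thing.

Hobert and Casella [1996] showed that Gibbs output can look plausible under an improper posterior. Athreya and Roy [2014] proved that time averages of integrable functions tend to zero for recurrent samplers with improper targets. The theory of Darling and Kac [1957], see also Höpfner and Löcherbach [2003], gives rescaled limits of such averages under a regular variation hypothesis, and the limits are random unless the index is one. These results do not locate the bulk of the sample. Uniform limits on a logarithmic scale are known for renewal processes of index one [Erickson, 1970], and the mechanism found below resembles the trap model of Bouchaud [1992].

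In this paper, we determine the output of the complete blockwise sampler under the conditions of Section 2. Most importantly, the flat coefficients of each zero-inflation or dispersion predictor must form one block, and any smoothing variances in these predictors must be bounded. The findings are as follows:

- A run of length $T$ behaves asymptotically like a sample from the posterior under a uniform prior on $(\log T)\Omega$, where $\Omega$ depends on the design only. For the ZIP and NB models this is, to first order, the set where the Jeffreys density exceeds $1/T$.
- The rescaled output has a deterministic limit. Hence $\hat R$ tends to one, also in its split and rank-normalized versions.
- The limit is explicit. A lone intercept, for example, is estimated as $-\frac12\log T$ to first order.

Two related results concern proper targets. Livingstone [2015] showed that proposal variances growing faster than quadratically destroy geometric ergodicity. Brown [2026] found run length thresholds, and false assurances from $\hat R$, for independence samplers along sequences of targets. Here the data and the sampler are fixed, and the diagnostic fails as $T\to\infty$.

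Section 2 specifies the models and the sampler, Section 3 states the results, Section 4 treats special cases and Section 5 discusses limitations. The proofs are collected in the supplement.

## 2 Count Data Regression with IWLS Proposals

### 2.1 Observation Models

The counts $y_1,\dots,y_n$ are fixed, and $N_+=\{i:y_i>0\}$ is assumed nonempty. The observations are conditionally independent with densities

$$f_i(y)=\pi_i\mathbb 1_{\{0\}}(y)+(1-\pi_i)\,\tilde p(y\mid\mu_i,\delta_i),$$

where $\tilde p$ is negative binomial with mean $\mu_i$ and variance $\mu_i+\mu_i^2/\delta_i$. The predictors are

$$\zeta_i=\log\mu_i,\qquad \eta_{1i}=\operatorname{logit}\pi_i,\qquad \eta_{2i}=-\log\delta_i .$$

The sign in $\eta_2$ does not affect the sampler. We call $\eta_1$ and $\eta_2$ *boundary predictors*. The ZIP model ($\delta_i=\infty$) contains only $\eta_1$, the NB model ($\pi_i=0$) only $\eta_2$, and the ZINB model both. The index $j$ always runs over the boundary predictors that are present.

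### 2.2 Predictors and Prior Specifications

A structured additive term $Z\beta$ has a prior proportional to $(\tau^2)^{-\operatorname{rk}(K)/2}\exp(-\beta'K\beta/2\tau^2)$. The variance $\tau^2$ is either fixed or has a proper inverse gamma prior, possibly truncated from above. Different terms have independent priors, and identifiability constraints are absorbed into the parametrization. We call a term *light-tailed* if $K$ is positive definite and $\tau^2$ is fixed or truncated.

The mean predictor $\zeta$ is a sum of structured additive terms. Let $U$ be the design matrix of its unpenalized directions. We impose two conditions.

1. Each boundary predictor is $\eta_j=X_j\gamma_j+o_j$. The matrix $X_j$, with rows $x_{ji}'$, has full column rank $d_j$ and contains an intercept. The vector $\gamma_j$ has a flat prior and is updated as one block. The remainder $o_j$ is zero or a sum of light-tailed terms. We put $d=\sum_jd_j$.
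2. One of the following holds:
   - (a) All terms of $\zeta$ are light-tailed.
   - (b) The model is ZIP, and the rows of $U$ in $N_+$ have full column rank.
   - (c) The model is NB and $U$ has full column rank. Moreover, $N_+$ contains $d+1$ disjoint subsets on each of which the complete design matrix of $\zeta$ has the same rank as on the whole sample.

Cases (b) and (c) allow flat linear effects, P-splines, Markov random fields and random effects in the mean, with untruncated inverse gamma hyperpriors.

Let $\gamma\in\mathbb R^d$ collect the $\gamma_j$. Let $\theta$ collect all other parameters, with prior density $\rho(\theta)$. For $\xi=(\gamma,\theta)$, the formal posterior is the infinite measure

$$m(d\xi)=p(\xi)\,d\xi,\qquad p(\xi)=\rho(\theta)\prod_i f_i(y_i).$$

### 2.3 The Sampler

One iteration updates all blocks in a fixed order. Smoothing variances are drawn from their full conditionals. Coefficients receive Metropolis–Hastings updates with the proposal

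$$\mathrm N\big(\beta+M^{-1}(Z'v-K\beta/\tau^2),\,M^{-1}\big),\qquad M=Z'WZ+K/\tau^2 .$$

Here $v$ is the score with respect to the relevant predictor, and $W$ is diagonal with the exact Fisher weights $w_i=\mathrm E(v_i^2)$. For $\gamma_j$ we have $Z=X_j$ and $K=0$. This is the algorithm of Klein et al. [2013, Section 3.2], without their numerical approximation of the weights for $\delta$ and without the optional bound on the predictors.

The chain is denoted by $\xi^{(t)}$ and its kernel by $P$. We write $\bar g_T=T^{-1}\sum_{t=0}^{T-1}g(\xi^{(t)})$, and $\nu g=\int g\,d\nu$ for a measure $\nu$.

## 3 Theoretical Results

### 3.1 The Implicit Prior

The height of the proposal density for $\gamma_j$ is proportional to the Jeffreys density $J_j(\xi)=\det(X_j'W_jX_j)^{1/2}$. With $a^\pm=\max(\pm a,0)$, define

$$h_j(u)=\min_B\sum_{i\in B}\Big[(x_{ji}'u_j)^-+\tfrac12\sum_l(x_{li}'u_l)^+\Big],\qquad u\in\mathbb R^d,$$

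where $B$ runs over the sets of $d_j$ linearly independent rows of $X_j$ and $l$ over the boundary predictors. The bounds in Section A give $J_j(u\log T,\theta)=T^{-h_j(u)+o(1)}$.

For the ZIP and NB models let $\Omega=\{u:h_j(u)\le1\}$. For the ZINB model let $\Omega=\Omega_1\cup\Omega_2$, where

$$\Omega_1=\{h_1(u)\le1,\ h_2(0,u_2)\le1\},\qquad \Omega_2=\{h_2(u)\le1,\ h_1(u_1,0)\le1\}.$$

Each $h_j$ is Lipschitz and positively homogeneous, and $h_j(u)\ge c|u_j|$ for some $c>0$. It does not increase when a block of $u$ is set to zero. Thus $\Omega$ is a compact, star-shaped neighbourhood of the origin and a finite union of polytopes. The posterior under the uniform prior on $(\log T)\Omega$ is

$$\Pi_T=m\big(\,\cdot\mid\gamma\in(\log T)\Omega\big).$$

Finally, let $S(u)=\{i:x_{ji}'u_j>0\text{ for some }j\}$ and

$$p_\infty(u,\theta)=\rho(\theta)\prod_{i\in S(u)}\mathbb 1_{\{0\}}(y_i)\prod_{i\notin S(u)}\frac{\mu_i^{y_i}e^{-\mu_i}}{y_i!},\qquad V=\int_\Omega\int p_\infty\,d\theta\,du .$$

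**Theorem 3.1.** *Assume Conditions 1 and 2, and let $\xi^{(0)}$ have a Lebesgue density. Then the following statements hold as $T\to\infty$.*

*(i) With the supremum taken over measurable functions,*
$$\sup_{|g|\le1}\mathrm E\,\big|\bar g_T-\Pi_Tg\big|\to0 .$$

*(ii) We have $0<V<\infty$ and $m\{\gamma\in(\log T)\Omega\}\sim V(\log T)^d$. The law of $(\gamma/\log T,\theta)$ under $\Pi_T$ converges in total variation to the law $\Pi_\infty$ with density $\mathbb 1_\Omega(u)\,p_\infty(u,\theta)/V$.*

*(iii) If $g$ is bounded and $m$-integrable, then $(\log T)^d\,\bar g_T\to mg/V$ in probability.*

The proof is given in Section C. Informally, a move between two distant states on the likelihood plateau occurs with density of order $\min\{J_j(\xi),J_j(\xi^*)\}$. States with $J_j\ll1/T$ are not reached, whereas the chain equilibrates among states with $J_j\gg1/T$. Since $J_j$ decays exponentially, the layer between these regions has negligible relative volume. No mixing rate for the updates of $\theta$ is needed.

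### 3.2 Convergence Diagnostics

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the following limits hold in probability.*

*(a) For $0\le a<b\le1$ and bounded measurable $g$, the average of $g(\gamma^{(t)}/\log T,\theta^{(t)})$ over $aT\le t<bT$ tends to $\Pi_\infty g$. The sample moments of $\gamma^{(t)}/\log T$ converge likewise.*

*(b) Run a fixed number of at least two chains and discard a fixed fraction of each. For every component of $\gamma$, the statistic $\hat R$ of Gelman and Rubin [1992] tends to one, with or without splitting the chains. The rank-normalized split $\hat R$ of Vehtari et al. [2021] tends to one for every component of $\xi$.*

*(c) In the ZIP and NB models, $(\log T)^d$ times the acceptance rate of $\gamma$ tends to a finite positive constant.*

*(d) For $i\in N_+$, the mean of $x_{ji}'\gamma_j^{(t)}$ over the first $\lfloor\sqrt T\rfloor$ iterations, divided by its mean over all $T$ iterations, tends to $1/2$.*

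Thus the drift escapes $\hat R$ when a run is halved, but it appears when the run is halved on the logarithmic scale.

## 4 Special Cases

Conditions 1 and 2 remain in force. In the following cases, $p_\infty(u,\theta)>0$ requires, up to a null set, that all $x_{ji}'u_j$ be negative. Under $\Pi_\infty$, the vector $u$ is then uniform on the corresponding part of $\Omega$. Independently of $u$, the mean parameters follow the posterior of the Poisson model.

- **Intercepts only.** Here $h_j(u)=|u_j|$ on the negative orthant, so the $u_j$ are independent and uniform on $[-1,0]$. To first order, each intercept has sample mean $-\frac12\log T$ and 95% credible interval $[-0.975\log T,\,-0.025\log T]$.

- **A factor with $d\ge2$ levels (ZIP or NB).** Suppose that every level contains a positive count, and use the level effects as coordinates. Then $u$ is uniform on the simplex $\{u\le0,\ \sum_k|u_k|\le1\}$. Each effect has sample mean $-\log T/(d+1)$ to first order. The sample correlation of any two effects tends to $-1/d$, even if likelihood and prior factorize over the levels.

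- **An intercept and a continuous covariate (ZIP or NB).** Suppose that positive counts occur at the smallest and largest covariate values. Let $\Delta_-$ be the gap between the two smallest distinct values and $\Delta_+$ the gap between the two largest. For a slope $-b<0$, let $-a<0$ be the rescaled predictor at the smallest value. The constraint $h_j\le1$ reads $2a+b\Delta_-\le1$, which gives a triangle of area $1/(4\Delta_-)$. Positive slopes give area $1/(4\Delta_+)$. Hence the fraction of draws with negative slope converges in probability to
$$\frac{\Delta_+}{\Delta_-+\Delta_+}.$$
If $\Delta_+>39\Delta_-$, the equal-tailed 95% interval for the slope excludes zero with probability tending to one, whatever the remaining responses are.

## 5 Summary and Conclusions

Under Conditions 1 and 2, the IWLS sampler replaces a flat prior by a proper uniform prior whose size is set by the run length. This happens reproducibly, so agreement between chains is no evidence that the posterior exists. A proper prior on $\gamma$ removes the problem.

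The results are asymptotic in $T$ for fixed data, and we give no rate of convergence. The plateau mass $V(\log T)^d$ grows slowly, and $V$ is an integral of Poisson marginal likelihoods. If the data clearly reject those Poisson models, $\Pi_T$ stays near the mode for all feasible $T$. This is consistent with the favourable simulations of Klein et al. [2013]. The limits of Section 4 should matter mainly when the evidence for zero inflation or overdispersion is weak.

The theorem does not cover untruncated inverse gamma hyperpriors, or flat directions spread over several blocks, within a boundary predictor. Both occur in the applications of Klein et al. [2013]. We expect a faster drift in these cases but have not proved it. Flat priors in the mean of the ZINB model also remain open.

# Supplement

Throughout, $L=\log T$ and $T$ is large. Positive constants $c,C$ may change from line to line. They may depend on the data and on fixed compact sets, but not on $T$ or $\gamma$. A *box* is a product of nondegenerate compact intervals inside the relevant parameter space.

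## A Working Weights

### A.1 A Single Observation

We drop the index $i$ and write $f=f(y)$. Let $w_j$ be the weight for $\eta_j$, and put

$$\omega_j=\exp\{-\eta_j^--(\eta_1^++\eta_2^+)/2\},$$

with $\eta_l^+=0$ for an absent predictor. Let $r=\mu/(\mu+\delta)$ and $s=-\log\tilde p(0)=\delta\log(1+\mu/\delta)$. Since $s$ increases in $\delta$,

$$\min(1,\delta)\log(1+\mu)\le s\le\mu,\qquad s\le\delta(1+\zeta^++\eta_2)\ \text{ if }\delta\le1. \tag{A.1}$$

From $\delta r\le s$ we obtain

$$\tilde p(y)=e^{-s}\prod_{k=0}^{y-1}\frac{(\delta+k)r}{k+1}\le e^{-s}(1+s)^y. \tag{A.2}$$

In the ZIP model, both $s$ and $(\delta+k)r$ are to be read as $\mu$.

**Lemma A.1.** *For $\mu$ in a compact subset of $(0,\infty)$,*
$$c\,\omega_j^2\le w_j\le C(1+\eta_2^+)\,\omega_j^2\le Ce^{-|\eta_j|/2}. \tag{A.3}$$
*For all parameter values,*
$$f\le CH,\qquad f\sqrt{w_j}\le C(1+\eta_2^+)HR\,\omega_j, \tag{A.4}$$
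*where $H=1$ if $y=0$, and $H$ and $R$ are otherwise given by the case of Condition 2:*

| Case | $H$ for $y>0$ | $R$ for all $y$ |
|---|---|---|
| (a) | $1$ | $(1+\mu)^{y+1}$ |
| (b) | $\mu^ye^{-\mu/2}$ | $1$ |
| (c) | $(1+\lvert\zeta\rvert)^{-1}$ | $(1+\lvert\zeta\rvert)^{1/2}$ |

*Proof.* By Klein et al. [2013, (8) and (10)],
$$w_1=\pi^2(1-\pi)(1-e^{-s})/f(0),\qquad\text{where } e^{-\mu}\le f(0)\le1.$$
The NB information for $\log\delta$ at fixed mean is [Fisher, 1941]
$$\mathcal I=\sum_{k\ge2}\frac{r^k}{k}\,\delta\prod_{l=1}^{k-1}\frac{l}{\delta+l}.$$
The factor multiplying $r^k/k$ is at most $\min(1,\delta)$. As $r=1-e^{-s/\delta}$, we have $\sum_{k\ge2}r^k/k=s/\delta-r\le\min(s/\delta,s^2/\delta^2)$. Hence
$$\frac{\delta r^2}{2(1+\delta)}\le\mathcal I\le\min(s,\,s^2/\delta^2).$$

Let $\tilde v$ be the NB score and $\mathcal I_+=\sum_{y\ge1}\tilde p(y)\tilde v(y)^2$. The score has mean zero, so Cauchy–Schwarz gives $\tilde p(0)^2\tilde v(0)^2\le(1-\tilde p(0))\mathcal I_+$. Equivalently, $\mathcal I_+\ge e^{-s}\mathcal I$. Since $w_2=(1-\pi)\mathcal I_++(1-\pi)^2\tilde p(0)^2\tilde v(0)^2/f(0)$, it follows that
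$$(1-\pi)e^{-s}\mathcal I\le w_2\le(1-\pi)\mathcal I.$$
In particular, the exact weight for $\delta$ is always positive.

Now $\pi e^{\eta_1^-}$ and $(1-\pi)e^{\eta_1^+}$ lie in $[1/2,1]$ whenever $\eta_1$ is present. Together with (A.1), the preceding bounds give the lower bound in (A.3) and, for all $\mu$,
$$f(0)w_1\le(1+\mu)(1+\eta_2^+)\omega_1^2,\qquad w_2\le(1+\mu)^2(1+\eta_2^+)\omega_2^2 .$$
This proves (A.3). It also proves (A.4) in case (a), because $f\le1$ and $f/f(0)\le(1+\mu)^y$ by (A.2).

In case (b), $f\sqrt{w_1}\le\omega_1f/\sqrt{f(0)}$ and $f\le f/\sqrt{f(0)}\le H$.

In case (c), first let $\delta\ge1$. Then $\sqrt{w_2}\le s\,\omega_2$, so it suffices to show $(1+s)f\le CH$. This is clear for $y=0$. For $y>0$ and $\zeta\le0$, use $f\le\mu$ and $s\le1$. For $y>0$ and $\zeta>0$, (A.2) gives $(1+s)f\le C/(1+s)$, and $s\ge\zeta$.

Now let $\delta<1$. Then $w_2\le s\le(1+\eta_2)R^2\omega_2^2$, so it suffices to show $f\le CH$. Only $y>0$ and $\zeta>0$ needs a new argument. There, (A.1) and the product in (A.2) give $f\le\delta e^{-s}\le\delta e^{-\delta\zeta}\le1/(1+\zeta)$. $\square$

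### A.2 The Jeffreys Density

**Lemma A.2.** *The function $\sup_\gamma p(\gamma,\theta)$ is integrable in $\theta$, and*
$$\int p(\gamma,\theta)J_j(\gamma,\theta)\,d\theta\le C(1+|\gamma|)^de^{-h_j(\gamma)}. \tag{A.5}$$
*For $\theta$ in a box and all $\gamma$,*
$$ce^{-h_j(\gamma)}\le J_j(\gamma,\theta)\le Ce^{-c|\gamma_j|}. \tag{A.6}$$

*Proof.* The Cauchy–Binet formula gives $J_j^2=\sum_B\det(X_{j,B})^2\prod_{i\in B}w_{ji}$. Let $|o|=\max_{j,i}|o_{ji}|$. Replacing each $\eta_l$ by $X_l\gamma_l$ changes $\log\omega_{ji}$ by at most $2|o|$. Thus (A.3) implies (A.6). By (A.4), the other assertions follow if
$$\int\rho(\theta)\,e^{C|o|}\,(\max_iR_i)^d\prod_iH_i\,d\theta<\infty .$$
The factor involving $o$ integrates separately. It is finite because light-tailed terms have all exponential moments, which also settles case (a).

In case (b), fix the penalized coordinates, whose joint prior with the variances is proper. Choose a row basis of $U$ within $N_+$. The corresponding $H_i$ are integrable functions of $\zeta_i$, and the other $H_i$ are bounded. The integral over the flat coordinates is therefore bounded uniformly in the penalized ones.

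In case (c), choose disjoint row bases $B_0,\dots,B_d\subset N_+$ of the complete mean design, and put $G_k=\prod_{i\in B_k}(1+|\zeta_i|)$. The vector $\zeta$ is a linear function of its entries in $B_k$, so $\max_iR_i\le CG_k^{1/2}$ for every $k$. Hence
$$(\max_iR_i)^d\prod_iH_i\le C(\min_kG_k)^{-1-d/2}\le C\sum_kG_k^{-3/2}.$$
The matrix $U$ has full column rank on each $B_k$, so the argument for case (b) applies to each summand. $\square$

## B Transitions of the Sampler

Every block update preserves $m$. We write $q_j(\xi,\xi^*)$ for the proposal density of $\gamma_j$ and note that $q_j(\xi,\xi^*)\le J_j(\xi)$. Accepted moves have density
$$k_j(\xi,\xi^*)=\min\{q_j(\xi,\xi^*),\ p(\xi^*)q_j(\xi^*,\xi)/p(\xi)\}.$$

### B.1 Exits

Put $L_+=L+\sqrt L$ and $D=\{\xi:\gamma\in L_+\Omega\}$.

**Lemma B.1.** *The flow $\Phi=\int_DP(\xi,D^c)\,m(d\xi)$ satisfies $\Phi\le L^Ce^{-\sqrt L}/T$.*

*Proof.* An iteration that leaves $D$ contains an update of some $\gamma_j$ that leaves $D$. Since all updates preserve $m$, it suffices to bound the flow of one such update.

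Its new state satisfies $h_j(\gamma^*)>L_+$. This is immediate with one boundary predictor. In the ZINB model take $j=1$, by symmetry. Every state in $D$ has $h_2(0,\gamma_2)\le L_+$, so $h_1(\gamma^*)\le L_+$ would imply $\gamma^*\in L_+\Omega_1$.

Now use $p(\xi)k_j(\xi,\xi^*)\le p(\xi^*)J_j(\xi^*)$ and integrate over $\theta$ by (A.5). The old value $\gamma$ ranges over a set of volume $O(L^d)$. The set of $\gamma_j^*$ with $L_++k<h_j(\gamma^*)\le L_++k+1$ lies in a ball of radius $C(L+k)$. The flow is therefore at most $CL^d\sum_{k\ge0}(L+k)^{2d}e^{-L_+-k}$. $\square$

### B.2 Moves and Rejections

Fix a box $\Theta_0$ and a constant $A_0$. Call $\xi$ *admissible* if $\theta\in\Theta_0$ and $x_{ji}'\gamma_j\le A_0$ for all $j$ and all $i\in N_+$. Combining blocks from admissible states gives an admissible state.

**Lemma B.2.** *On admissible states we have $c\le p\le C$, and the following bounds hold.*

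*(a) Each update of a block of $\theta$ has transition density at least $c$ between admissible states differing in that block.*

*(b) Let admissible states $\xi,\xi^*$ differ only in $\gamma_j$, and let $\kappa$ be the smallest of the numbers $|x_{ji}'\gamma_j|$ and $|x_{ji}'\gamma_j^*|$, $i=1,\dots,n$. Then*
$$k_j(\xi,\xi^*)\ge c\exp\big\{-\max(h_j(\gamma),h_j(\gamma^*))-C|\gamma_j-\gamma_j^*|^2e^{-\kappa/2}\big\}.$$

*(c) From an admissible state, the update of $\gamma_j$ is accepted with probability at most $Ce^{-c|\gamma_j|}$.*

*Proof.* If $y_i=0$, then $f_i(y_i)\ge e^{-\mu_i}\ge c$. If $i\in N_+$, then $1-\pi_i\ge c$ and $\delta_i\ge c$, so (A.2) gives $f_i(y)\ge c$ for each fixed $y$. This proves the bounds on $p$.

The weights for $\eta_j$ are bounded by (A.3), and those for $\zeta$ are at most $\mu_i$ [Klein et al., 2013, (7) and (9)]. All scores are bounded because
$$v_i^2\le w_i/f_i(y_i). \tag{B.1}$$

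(a) For $i\in N_+$, the weight for $\zeta_i$ is at least $f_i(y)\{(y-\mu_i)/(1+\mu_i/\delta_i)\}^2\ge c$, where $y$ is a fixed integer exceeding all values of $\mu_i$ on $\Theta_0$. By Conditions 1 and 2, the proposal precisions for coefficient blocks of $\theta$ thus have eigenvalues in $[c,C]$. Their proposal means are bounded. Proposal densities in both directions therefore lie in $[c,C]$, and acceptance probabilities are bounded below. The full conditional densities of the variances are continuous and positive on $\Theta_0$.

(b) Let $M=X_j'W_jX_j$. The proposal shift $M^{-1}X_j'v$ has squared $M$-norm at most $\sum_iv_i^2/w_{ji}$, since orthogonal projections are contractions. By (B.1) this is bounded. Hence
$$q_j(\xi,\xi^*)\ge cJ_j(\xi)\exp\{-(\gamma_j^*-\gamma_j)'M(\gamma_j^*-\gamma_j)\}.$$
Apply (A.3) and (A.6), and do the same for the reverse proposal.

(c) For every $\gamma_j^*$, admissible or not, $p(\xi^*)/p(\xi)\le C$. Thus $k_j(\xi,\xi^*)\le C\{J_j(\xi)J_j(\xi^*)\}^{1/2}$. Integrate over $\gamma_j^*$ using (A.6). $\square$

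## C Proof of Theorem 3.1

### C.1 The Truncated Posterior

Suppose that no $x_{ji}'u_j$ vanishes, and let $\gamma=Lu$. If $i\in S(u)$, then $\pi_i\to1$ or $\delta_i\to0$, and $f_i$ tends to the point mass at zero. Otherwise $f_i$ tends to the Poisson density. Thus $p(Lu,\theta)\to p_\infty(u,\theta)$. By Lemma A.2 and dominated convergence, this also holds in $L^1(du\,d\theta)$ on $\{u\in\Omega\}$.

Because of the intercepts, the open cone $\{u:x_{ji}'u_j<0\text{ for all }i,j\}$ is nonempty, so $V>0$. The substitution $\gamma=Lu$ now proves part (ii).

Put $\Pi=m(\cdot\mid D)$. The sets $L\Omega\subset L_+\Omega$ have asymptotically equal mass, so $\|\Pi-\Pi_T\|_{TV}\to0$. Invariance of $m$ gives $\Pi P^t\le m/m(D)$. In particular, $\Pi P^t\le\Pi$ on $D$. Also, a chain started from $\Pi$ leaves $D$ by time $T$ with probability at most $T\Phi/m(D)$. Lemma B.1 therefore yields
$$\max_{t\le T}\|\Pi P^t-\Pi\|_{TV}\le L^Ce^{-\sqrt L}. \tag{C.1}$$

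### C.2 Almost Invariant Functions

The next lemma compares values of a function along short paths, in the spirit of Diaconis and Stroock [1991].

**Lemma C.1.** *Let measurable functions $F=F_T$ satisfy $\|F\|_\infty\le L^C$ and $\|PF-F\|_\infty\le L^C/T$. Then there are constants $c_T$ such that $\int_A(F-c_T)^2dm\to0$ for every compact $A$, and $\Pi(|F-c_T|>\epsilon)\to0$ for every $\epsilon>0$.*

*Proof.* Invariance gives $\int_DP(F^2)\,dm\le\int_DF^2dm+\Phi\|F\|_\infty^2$. Consequently,
$$\begin{aligned}\mathcal E&:=\int_Dm(d\xi)\int P(\xi,d\xi^*)\,\big(F(\xi^*)-F(\xi)\big)^2\\&\le\Phi\|F\|_\infty^2+2m(D)\|F\|_\infty\|PF-F\|_\infty\le L^C/T .\end{aligned}$$

Call a box $Q\subset\mathbb R^d$ *regular* if, throughout $Q$,

- no $x_{ji}'u_j$ vanishes, and those with $i\in N_+$ are negative;
- for some $\varepsilon\in(0,1)$, the inequality defining $\Omega$ holds with $1-\varepsilon$ in place of $1$. In the ZINB model, this is required of both inequalities of $\Omega_1$ or of both inequalities of $\Omega_2$.

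The sets where a defining inequality is an equality are Lebesgue null, by homogeneity. Hence countably many regular boxes carry all the mass of $u$ under $\Pi_\infty$.

Fix a regular box $Q$, a box $\Gamma_0\times\Theta_0$ in the state space, and a box $\Lambda$ inside the negative cone of Section C.1. Let $\ell=L^{1/3}$. Take independent uniform variables $\gamma^0\in\Gamma_0$, $a\in\Lambda$, $u\in Q$ and $\theta^0,\dots,\theta^3\in\Theta_0$. In the ZINB model assume by symmetry that $Q$ belongs to $\Omega_1$, and put
$$\Xi_0=(\gamma^0,\theta^0),\quad\Xi_1=(\ell a,\theta^1),\quad\Xi_2=(\ell a_1,Lu_2,\theta^2),\quad\Xi_3=(Lu,\theta^3).$$
With one boundary predictor, omit $\Xi_2$. All these states are admissible for a fixed $A_0$. Moreover,
$$\begin{aligned}h_2(\ell a_1,Lu_2)&=Lh_2(0,u_2)\le(1-\varepsilon)L,\\ h_1(\ell a_1,Lu_2)&\le Lh_1(0,u_2)+C\ell\le(1-\varepsilon)L+C\ell .\end{aligned}\tag{C.2}$$
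In particular, all the states lie in $D$ for large $T$.

Each link of this path can be made in one iteration. In every link, all blocks of $\theta$ move, which contributes a constant factor by Lemma B.2(a). In the first link every $\gamma_j$ moves, with density at least $e^{-C\ell^2}=T^{-o(1)}$ by Lemma B.2(b).

In each later link exactly one $\gamma_j$ moves. There $\kappa\ge c\ell$, so the quadratic term in Lemma B.2(b) is $O(L^2e^{-c\ell})=o(1)$. By regularity and (C.2), the move has density at least $T^{-1+\varepsilon-o(1)}$. The other boundary block, if present, is rejected with probability at least $1/2$ by Lemma B.2(c).

For each link, the initial state and the new values of the moving blocks have a joint Lebesgue density bounded by $C$, while $p\ge c$. The law of the link is thus dominated by $T^{1-\varepsilon+o(1)}\mathbb 1_D(\xi)\,m(d\xi)P(\xi,d\xi^*)$. Summing over the links gives
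$$\mathrm E\big(F(\Xi_3)-F(\Xi_0)\big)^2\le T^{1-\varepsilon+o(1)}\mathcal E\to0 .$$
Since $\Xi_0$ and $\Xi_3$ are independent, both $F(\Xi_0)$ and $F(\Xi_3)$ differ from $\mathrm EF(\Xi_0)$ by $o(1)$ in mean square.

Let $c_T$ be the Lebesgue average of $F$ over one fixed box. The variance of $F$ tends to zero on every larger box, so its average there is $c_T+o(1)$. As $p$ is bounded on boxes, the first assertion follows.

We also obtain $F(Lu,\theta)-c_T\to0$ in Lebesgue measure on every set $Q\times\Theta_0$. The density of $\Pi_\infty$ is bounded on these sets, and finitely many of them carry mass arbitrarily close to one. The total variation limits of Section C.1 give the second assertion. $\square$

### C.3 Proof of Parts (i) and (iii)

For part (i), let $G=g_T$ be an arbitrary sequence with $|g_T|\le1$. For part (iii), let $G=m(D)g$, at first with $g$ bounded, nonnegative and compactly supported. In both cases $\|G\|_\infty\le L^C$.

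*Start from $\Pi$.* Fix an integer $k$, let $b=\lfloor T/k\rfloor$, and define
$$Y_r=\frac1b\sum_{t=rb}^{(r+1)b-1}G(\xi^{(t)})\quad(0\le r<k),\qquad F(\xi)=\mathrm E_\xi Y_0 .$$
Since $\|PF-F\|_\infty\le2\|G\|_\infty/b$, Lemma C.1 applies to $F$.

We claim that $\limsup_T\mathrm E_\Pi Y_0^2\le C_0$, with $C_0$ independent of $k$. This is trivial in part (i). In part (iii), positivity, the Markov property and $\Pi P^t\le m/m(D)$ give
$$\mathrm E_\Pi Y_0^2\le\frac2b\sum_{t<b}\mathrm E_\Pi\big[G(\xi^{(t)})F(\xi^{(t)})\big]\le2\int gF\,dm=2c_T\,mg+o(1).$$
Here $\limsup c_T\le mg$, because $F\ge0$, $\Pi F\le mg$ and $F-c_T\to0$ in $\Pi$-probability. This proves the claim.

It follows that $\Pi(F^2)$ is bounded, so uniform integrability gives $\Pi|F-c_T|\to0$. By (C.1), $\Pi F=\Pi G+o(1)$, and hence
$$\mathrm E_\Pi\big|F(\xi^{(rb)})-\Pi G\big|\to0\qquad(0\le r<k).$$
The variables $Y_r-F(\xi^{(rb)})$ are martingale differences. By (C.1), their second moments are at most $C_0+o(1)$. The last $T-kb<k$ iterations contribute $o(1)$ to $\bar G_T$. Therefore
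$$\limsup_T\mathrm E_\Pi|\bar G_T-\Pi G|\le\sqrt{C_0/k}.$$
Letting $k\to\infty$ gives
$$\mathrm E_\Pi|\bar G_T-\Pi G|\to0. \tag{C.3}$$
For any integrable $g$ and $G=m(D)g$, the left side of (C.3) is at most $2\int|g|\,dm$. By linearity and approximation in $L^1(m)$, (C.3) thus extends to all bounded integrable $g$.

*General start.* Apply Lemma C.1 to the new function
$$F(\xi)=\mathrm E_\xi\min\{1,|\bar G_T-\Pi G|\}.$$
Shifting the chain by one step changes $\bar G_T$ by at most $2\|G\|_\infty/T$, so the hypotheses hold. By (C.3), $\Pi F\to0$, which forces $c_T\to0$. Thus $F\to0$ in $m$-measure on compact sets.

The initial law $\nu$ is absolutely continuous with respect to $m$, since $p>0$. As $0\le F\le1$, we obtain $\nu F\to0$, that is, $\bar G_T-\Pi G\to0$ in probability. Part (i) follows because $g_T$ was an arbitrary bounded sequence and $\|\Pi-\Pi_T\|_{TV}\to0$. Part (iii) follows from $\Pi G\to mg$ and $m(D)\sim VL^d$. $\square$

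## D Proof of Corollary 3.2

(a) For fixed $b>0$, nesting and Theorem 3.1(ii) give $\|\Pi_{\lfloor bT\rfloor}-\Pi_T\|_{TV}\to0$. Apply Theorem 3.1(i) to $g(\gamma/L,\theta)$ at run length $\lfloor bT\rfloor$ and, if $a>0$, at $\lfloor aT\rfloor$, and subtract.

For every $z>0$, the probability of being outside $D$ at some time up to $T$ is at most
$$\nu(D^c)+\nu(d\nu/dm>z)+zT\Phi .$$
Letting first $T$ and then $z$ tend to infinity shows that it tends to zero. Since $\gamma/L$ is bounded on $D$, the statement on moments follows.

(b) The statistic $\hat R$ tends to one if the variance of the means of the chains or half-chains, divided by their average within-variance, tends to zero. For a component of $\gamma/L$, part (a) shows that the means have a common limit and the variances a common positive limit.

For the rank-normalized version, rescale $\gamma$ by $L$, which leaves ranks unchanged. For any component, the empirical distribution functions of all half-chains converge uniformly to the same continuous limit. The pooled relative ranks are therefore asymptotically uniform within each half-chain. With average ranks for ties, at most $2k$ draws have rank within $k$ of a given end of the range. The normal scores thus have bounded empirical fourth moments, so their means tend to zero and their variances to one.

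(c) Let $\alpha(\xi)>0$ be the probability that $\gamma$ moves during an iteration started at $\xi$. Let $\Psi(\gamma)$ be the left side of (A.5). Since the preceding updates preserve $m$,
$$m\alpha\le\iint\min\{\Psi(\gamma),\Psi(\gamma^*)\}\,d\gamma\,d\gamma^*\le\Big(\int\sqrt{\Psi(\gamma)}\,d\gamma\Big)^2<\infty .$$
The number of acceptances differs from $T\bar\alpha_T$ by a martingale with bounded increments, which is $O_P(\sqrt T)$. Theorem 3.1(iii) gives the limit $m\alpha/V$.

(d) Under $\Pi_\infty$ we have $x_{ji}'u_j<0$ almost surely, so its expectation $e$ is negative. By part (a), the two means are $(e/2+o_P(1))L$ and $(e+o_P(1))L$. $\square$
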